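# Weak Pseudomonotonicity Cannot Replace Norm Compactness in Nonsmooth Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-variational inequalities defined by the Clarke derivative under the weak pseudomonotonicity condition $g^\circ(x;y-x)\ge0\Rightarrow g^\circ(y;y-x)\ge0$. Let $B$ be a weakly compact convex set in a separable Banach space $Z$, and suppose that $B$ is not norm compact. In $Z\times\ell_2$ we construct a problem of this type with no solution. Its objective is Lipschitz, its constraint map translates $B$ by a compact linear operator of arbitrarily small norm, and all its subproblems with a fixed closed convex constraint are solvable. More generally, every norm closed subset of $B$ occurs as a solution set. On the positive side, we prove existence on weakly compact convex sets if the Clarke subdifferential is norm compact at a dense set of points and the constraint map is weak-to-norm lower semicontinuous, with nonempty closed convex values and a weakly closed fixed point set.

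*2020 Mathematics Subject Classification.* Primary 49J40; Secondary 49J52, 47J20, 90C29

*Keywords.* Nonsmooth quasi-variational inequalities, Vector quasi-optimization, Weak pseudomonotonicity, Moving sets, Clarke subdifferential

## 1. Introduction

Generalized monotonicity enters the existence theory of variational inequalities as a substitute for norm compactness. On a norm compact convex set, continuity is enough. On a weakly compact one it is not, but pseudomonotonicity, dense pseudomonotonicity [15] or quasimonotonicity [3] restores solvability.

Vector and nonsmooth problems lead to a weaker condition. If some element of $T(x)$ is nonnegative on $y-x$, one asks only that some element of $T(y)$ be nonnegative on $y-x$. Conditions of this kind were studied for fixed constraints by Daniilidis and Hadjisavvas [10] and by Konnov and Yao [14]. The monotone analogue is the relaxed one-sided Lipschitz condition; see Rieger and Weth [17]. For Clarke derivatives, the weaker condition is the scalar case of the $C^*$-pseudomonotonicity of [2].

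In a quasi-variational inequality the constraint set depends on the solution. The norm compact case again needs no monotonicity [7, 18]. Beyond that case, Kanzow and Steck [12] treat bounded Brezis pseudomonotone operators with weakly Mosco continuous constraints. Cotrina and Svensson [9] combine finite intersection properties with closedness assumptions. Wachsmuth [19] treats strongly monotone problems on a set translated by a map with a small Lipschitz constant. Alshahrani [1] proposed to base the existence theory for nonsmooth vector problems on $C^*$-pseudomonotonicity. The argument in [1] passes to the weak topology and then uses upper semicontinuity of the Clarke derivative, which is a property of the norm topology. This leaves open whether the condition can replace norm compactness when the constraints move.

We show that it cannot. Let $B$ be any weakly compact convex subset of a separable Banach space $Z$ that is not norm compact. Theorem 4.1 gives an unsolvable problem in $Z\times\ell_2$ with constraint map $(z,s)\mapsto B\times\{Lz\}$, where $L$ is compact and linear. The failure comes from the motion of the constraint, since the same inequality is solvable on every fixed nonempty closed convex subset of the feasible set. As a consequence, solvability of all such problems characterizes norm compactness of $B$ (Corollary 4.2). Theorem 4.5 then gives an additional hypothesis, needed only at a dense set of points, under which solutions do exist. To our knowledge these results are new.

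Two ingredients are borrowed: Klee's use of a closed ray to build a map without fixed points [13], and the Baire category method of Borwein, Moors and Wang for prescribing a Clarke subdifferential [5, 6]. The main new step combines two Klee maps with different thresholds. The resulting half-lines are separated well enough to be thickened into a pseudomonotone field of cones.

Section 2 states the problems and the tools. Section 3 contains the construction, and Section 4 the main results. Section 5 lists the cases left open.

## 2. Notation, Background and Formulations

All spaces are real. Topological terms refer to the norm unless stated otherwise. For a locally Lipschitz function $g$ on an open subset of a Banach space $X$, we write $g^\circ$ for the Clarke derivative and $\partial g$ for the Clarke subdifferential. We use the following facts from [8].

- The function $g^\circ$ is upper semicontinuous, and $g^\circ(x;\cdot)$ is the support function of $\partial g(x)$.
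- We have $g(y)-g(x)\in\langle\partial g(w),y-x\rangle$ for some $w\in[x,y]$, if this segment lies in the domain.
- We have $\partial(g_1+g_2)\subseteq\partial g_1+\partial g_2$, $\partial\min\{g_1,g_2\}\subseteq\operatorname{co}(\partial g_1\cup\partial g_2)$ and $\partial(g^2/2)=g\,\partial g$.

**Definition 2.1.** *The derivative $g^\circ$ is weakly pseudomonotone on a convex set $K$ if, for all $x,y\in K$,*
$$g^\circ(x;y-x)\ge0\quad\text{implies}\quad g^\circ(y;y-x)\ge0 .$$

The classical notion has the stronger conclusion $g^\circ(y;x-y)\le0$. Given $A:K\to2^K$ with convex values, we consider the problem
$$\text{find }\bar x\in A(\bar x)\text{ such that }g^\circ(\bar x;y-\bar x)\ge0\quad\text{for all }y\in A(\bar x).\tag{QVI}$$

**Remark 2.2.** Let $C$ be a closed convex pointed cone with nonempty interior in a Banach space $Y\ne\{0\}$, and take the kernel $\eta(y,x)=y-x$. In [1], a map $f$ with values in $Y$ is called $C^*$-pseudomonotone when $(\omega^*\circ f)^\circ(x;y-x)\ge0$ for some $\omega^*\in C^*\setminus\{0\}$ forces $(\omega^*\circ f)^\circ(y;y-x)\ge0$ for all such $\omega^*$.

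In that case each $g=\omega^*\circ f$ satisfies Definition 2.1. Moreover, the three problems (NSQVLIP), (NSGQVLIP) and (NMQVLIP) of [1] have the same solutions as (QVI) for this $g$. This follows from the definition and [1, Proposition 3.12].

Conversely, let $g$ satisfy Definition 2.1 and let $c\in\operatorname{int}C$. Then $f=g\,c$ is $C^*$-pseudomonotone, because $(\omega^*\circ f)^\circ=\langle\omega^*,c\rangle g^\circ$. A weakly efficient solution $\bar x$ of the vector quasi-optimization problem for this $f$ minimizes $g$ on $A(\bar x)$, so it solves (QVI). It is therefore enough to study (QVI).

**Definition 2.3.** *A map $A:K\to2^K$ is admissible if its values are nonempty, closed and convex, it is lower semicontinuous from the weak topology to the norm topology, and $\{x\in K:x\in A(x)\}$ is weakly closed.*

**Lemma 2.4.** [16] *A lower semicontinuous map from a compact Hausdorff space to the nonempty closed convex subsets of a Banach space has a continuous selection through each point of its graph.*

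**Lemma 2.5.** [11] *Let $\psi\ge0$ be continuous on a nonempty closed subset $M$ of a Banach space, and let $\varepsilon>0$. Then some $x\in M$ satisfies $\psi(y)\ge\psi(x)-\varepsilon\|y-x\|$ for all $y\in M$.*

## 3. A Moving Set and Its Descent Cones

In this section $Z$ is a separable Banach space, and $B\subseteq Z$ is weakly compact and convex but not compact.

Some sequence in $B$ converges weakly and stays at a positive distance from its limit. After a translation, this limit is $0\in B$. By the Bessaga–Pełczyński selection principle [4], the sequence has a basic subsequence, whose coefficient functionals are bounded. Extend them to $Z$ with the same norms, pass to a weak\* convergent subsequence, and subtract the limit, which vanishes on every basis vector.

Splitting the resulting system in two, we obtain points $b_{i,n}\in B$ for $i\in\{1,2\}$ and $n\ge1$, together with bounded biorthogonal functionals $z\mapsto z(i,n)$. Each map $z\mapsto z(i,\cdot)$ is a bounded operator from $Z$ to $c_0$. Fix any $a>0$ and define the compact operator
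$$L:Z\to\ell_2,\qquad Lz=\big(a2^{-n}z(i,n)\big)_{i,n}.$$
Let $X=Z\times\ell_2$, with norm $\|z\|+\|s\|$.

Put $\theta_1=1/10$, $\theta_2=1/50$ and $\chi_i(t)=\min\{1,\max\{0,t/\theta_i-1\}\}$. Define $\gamma_i:[1,\infty)\to B$ by $\gamma_i(n+t)=(1-t)b_{i,n}+tb_{i,n+1}$ for $0\le t\le1$. For $x\in B$ set
$$\tau_i(x)=1+\max_n\,n\chi_i(x(i,n)),\qquad y(x)=\tfrac12\gamma_1(\tau_1(x))+\tfrac12\gamma_2(\tau_2(x))\in B.$$
Let $\nu$ be an integer nearest to $\tau_i(x)$. Then $\nu>\tau_i(x)-1\ge\nu\chi_i(x(i,\nu))$, and hence
$$x(i,\nu)<2\theta_i<\tfrac14\le y(x)(i,\nu).\tag{1}$$
In particular, $x(i,\cdot)\ne y(x)(i,\cdot)$ for both values of $i$.

We say that $x$ has *level at most $N$* if $x(i,n)<\theta_i$ for all $n>N$ and both $i$. Every $x$ has this property for some $N$.

Define a Lipschitz map $y_N:\ell_2\to B$ by the formula for $y$, with $x(i,n)$ replaced by $2^ns_{i,n}/a$ and the maximum restricted to $n\le N$. If $x$ has level at most $N$ and $N'\ge N$, then
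$$y_N(Lx)=y(x),\qquad y_{N'}=y_N\ \text{ in a neighborhood of }Lx.\tag{2}$$
Finally, consider the half-lines
$$R_x=\big\{\big(y(x)+\lambda(x-y(x)),\,Lx\big):\lambda\ge\tfrac12\big\},\qquad R=\bigcup_{x\in B}R_x .$$

The next lemma is the reason for using two thresholds.

**Lemma 3.1.** *Each $\xi\in R$ has an open neighborhood $O_\xi$ and an integer $N_\xi$ such that every $x\in B$ with $R_x\cap O_\xi\neq\emptyset$ has level at most $N_\xi$.*

*Proof.* Write $\xi=(z,Lx)$ with $z=y(x)+\lambda(x-y(x))$. If the assertion fails, there are points $(z_j,Lx_j)\in R_{x_j}$ converging to $\xi$ such that $x_j$ does not have level at most $j$. We have
$$x_j=\mu_jz_j+(1-\mu_j)y(x_j),\qquad 0<\mu_j\le2.\tag{3}$$
Passing to a subsequence, we may assume that $\mu_j\to\mu$ and that each sequence $(\tau_i(x_j))_j$ is bounded or tends to infinity. Note that $x_j(i,n)\to x(i,n)$ for every $i$ and $n$. Also, $z_j(i,n)\to0$ as $n\to\infty$, uniformly in $j$.

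Suppose that $(\tau_k(x_j))_j$ is bounded. Then $y(x_j)(k,n)=0$ for all $j$ once $n$ is large. By (3), there is $N$ such that
$$x_j(k,n)<\theta_k\quad\text{for all }j\text{ and all }n>N.\tag{4}$$
This cannot hold for both values of $k$. Hence $\tau_i(x_j)\to\infty$ for some $i$.

For such an $i$ there are indices $n_j\to\infty$ with $x_j(i,n_j)>\theta_i$. All coordinates of $y(x_j)$ lie in $[0,\frac12]$, so (3) gives $1-\mu\ge2\theta_i$. Evaluating (3) instead at the indices in (1), which also tend to infinity, gives $(1-\mu)/4\le2\theta_i$. Thus
$$2\theta_i\le1-\mu\le8\theta_i.$$
These intervals are disjoint for $i=1,2$. Therefore $(\tau_k(x_j))_j$ is bounded for the other index $k$.

By (4) and coordinatewise convergence, $\tau_k(x_j)\to\tau_k(x)$. Passing to the limit in the coordinates $(k,n)$ of (3), we get
$$x(k,\cdot)-y(x)(k,\cdot)=\mu\lambda\big(x(k,\cdot)-y(x)(k,\cdot)\big).$$
By (1), $\mu\lambda=1$, so $x=\mu z+(1-\mu)y(x)$.

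On the other hand, $y(x_j)(i,n)\to0$ for each fixed $n$, so (3) gives $x(i,\cdot)=\mu z(i,\cdot)$. Hence $(1-\mu)y(x)(i,\cdot)=0$. This contradicts $\mu<1$ and (1). □

**Lemma 3.2.** *There are an open set $\Omega_0\supseteq R$ and a map $p:\Omega_0\to X$ with the following property. If $x\in B$ has level at most $N$, then $p(z,s)=(y_N(s),s)$ in a neighborhood of $R_x$.*

*Proof.* Let $\Omega_0=\bigcup_{\xi\in R}O_\xi$. By paracompactness, $\Omega_0$ has a locally finite cover by relatively closed sets $F_\alpha$, each contained in some $O_\xi$. Let $N_\alpha$ be the corresponding integer $N_\xi$. For $\xi=(z,s)\in\Omega_0$ put
$$N(\xi)=\max\{N_\alpha:\xi\in F_\alpha\},\qquad p(\xi)=(y_{N(\xi)}(s),s).$$
A small neighborhood of a point $\xi\in R_x$ meets only the finitely many $F_\alpha$ that contain $\xi$. For each of them, $x$ has level at most $N_\alpha$. The assertion now follows from (2). □

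Put $U(\xi)=p(\xi)-\xi$. Its second component is zero, and
$$U(x,Lx)=(y(x)-x,0)\quad\text{for }x\in B.\tag{5}$$
For the rest of this section, fix a bounded open convex set $O\supseteq B\times L(B)$ and a closed set $F\subseteq B$.

**Proposition 3.3.** *There is a $3$-Lipschitz function $r:O\to[0,1]$ such that $\Omega=\{r>0\}$ lies in $\Omega_0$, the map $U$ is continuous on $\Omega$, and $r\le\|U\|/4$ there. Define*
$$D(\xi)=\{t(U(\xi)+w):t>0,\ \|w\|<r(\xi)\}\quad(\xi\in\Omega),\qquad D(\xi)=\emptyset\quad(\xi\in O\setminus\Omega).$$
*The function $r$ can be chosen so that the following hold.*

(a) *For $x\in B$, we have $(x,Lx)\in\Omega$ if and only if $x\notin F$.*

(b) *If $d\in D(\xi)$, $t\ge0$ and $\xi-td\in O$, then $d\in D(\xi-td)$.*

(c) *If $\xi\in\Omega$ and $\|w\|\le r(\xi)$, then $r^\circ(\xi;U(\xi)+w)\le-2r(\xi)$.*

(d) *Every nonempty closed convex subset $M$ of $X$ contained in $O$ has a point $\xi$ with $D(\xi)\cap(M-\xi)=\emptyset$.*

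*Proof.* We first build a tube around one half-line. Fix $x\in B\setminus F$, of level at most $N$. Let $\Lambda\ge1$ be a Lipschitz constant of $s\mapsto(y_N(s),s)$, and let $m=14\Lambda+20$. Put $p_0=(y(x),Lx)$ and $v=(x-y(x),0)$. Choose $\kappa\in X^*$ with $\kappa(v)=1$ and $\|\kappa\|=1/\|v\|$. For $\xi\in O$ define
$$\lambda(\xi)=\kappa(\xi-p_0),\qquad e(\xi)=\xi-p_0-\lambda(\xi)v,$$
$$\rho_x(\xi)=\varepsilon\big(\max\{\lambda(\xi),0\}^m-2^{-m}\big)-\|e(\xi)\|.$$

On $\Omega_x=\{\rho_x>0\}$ we have $\lambda>\frac12$ and $\|e\|<\varepsilon\lambda^m$. Since $\lambda$ is bounded on $O$, the set $\Omega_x$ lies arbitrarily close to a fixed compact part of $R_x$ when $\varepsilon$ is small. By (1), $R_x$ meets the graph of $L$ only at $(x,Lx)$. We can therefore choose $\varepsilon>0$ so that:

- $\rho_x$ is $3$-Lipschitz and at most $1$ on $O$;
- $\Omega_x$ misses the closed set $\{(x',Lx'):x'\in F\}$;
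- $\Omega_x\subseteq\Omega_0$, and $p(z,s)=(y_N(s),s)$ on $\Omega_x$;
- $(\Lambda+5)\varepsilon\lambda^m\le\|v\|/16$ on $\Omega_x$.

Let $\xi=(z,s)\in\Omega_x$. The second component of $e(\xi)$ is $s-Lx$, so $\|p(\xi)-p_0\|\le\Lambda\|e(\xi)\|$. If $\|d-U(\xi)\|\le4\rho_x(\xi)$, it follows that
$$d=-\lambda v+w',\qquad\|w'\|\le(\Lambda+5)\varepsilon\lambda^m .$$
Hence $\kappa(d)\le-\lambda/2$ and $\|d-\kappa(d)v\|\le2\|w'\|$. For every such $d$,
$$\rho_x^\circ(\xi;d)\le\big(-\tfrac m2+2(\Lambda+5)\big)\varepsilon\lambda^m\le-5\Lambda\rho_x(\xi).\tag{6}$$
Taking $d=U(\xi)$ also shows that $\|U(\xi)\|\ge\|v\|/4$. Therefore
$$\Lambda\rho_x(\xi)\le\|U(\xi)\|/4.\tag{7}$$

Now let $r$ be the supremum of $0$ and all the functions $\rho_x$ with $x\in B\setminus F$. Then $\Omega=\bigcup\Omega_x$. The opening assertions and (a) follow, since $\rho_x(x,Lx)>0$.

(b) After rescaling $d$, we have $d=q-\xi$ with $\|q-p(\xi)\|<\rho_x(\xi)$ for some $x$. Put $\xi_t=q+\exp(t)(\xi-q)$ for $t\ge0$, as long as this point lies in $O$. Its velocity is $-d_t$, where
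$$d_t=q-\xi_t=U(\xi_t)+(q-p(\xi_t)).$$
While $\|q-p(\xi_t)\|<\rho_x(\xi_t)$, inequality (6) gives $\frac{d}{dt}\rho_x(\xi_t)\ge5\Lambda\rho_x(\xi_t)$ almost everywhere. The second component of $d_t$ has norm at most $\rho_x(\xi_t)$, so $p(\xi_t)$ moves with speed at most $\Lambda\rho_x(\xi_t)$. Thus $\rho_x(\xi_t)-\|q-p(\xi_t)\|$ is nondecreasing and remains positive. This proves (b).

(c) Put $d=U(\xi)+w$. Choose a ball $O'\subseteq\Omega$ centered at $\xi$, of radius at most $r(\xi)/30$, on which $\|U-U(\xi)\|\le r(\xi)$. On $O'$, the function $r$ is the supremum of those $\rho_x$ with $\rho_x(\xi)>\frac34r(\xi)$, and each of these exceeds $r(\xi)/2$ there.

Thus (6) applies to each of them at every point of $O'$. Each decreases at rate at least $2r(\xi)$ along segments of direction $d$ in $O'$. The same is then true of their supremum.

(d) This is clear unless $M\subseteq\Omega$. In that case, take the point $\xi$ given by Lemma 2.5 for $\psi=\|U\|$ and $\varepsilon=1/4$. Suppose that $D(\xi)$ meets $M-\xi$. Then there is $d=U(\xi)+w$, with $\|w\|<\rho_x(\xi)$ for some $x$, such that $\xi+td\in M$ for small $t>0$. By (7), for small $t$,
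$$\|U(\xi+td)\|\le(1-t)\|U(\xi)\|+t(1+\Lambda)\|w\|\le(1-t/2)\|U(\xi)\|.$$
Since $\|d\|\le\frac54\|U(\xi)\|$, this contradicts the choice of $\xi$. □

We now realize these cones as the descent cones of a Lipschitz function.

**Proposition 3.4.** *There is a Lipschitz function $g:X\to\mathbb R$ such that, for $\xi\in O$ and $d\in X$, we have $g^\circ(\xi;d)<0$ if and only if $d\in D(\xi)$.*

*Proof.* For $\xi\in\Omega$ and $\zeta\in X^*$, with $U$ and $r$ evaluated at $\xi$, put
$$\Theta(\xi,\zeta)=\max\big\{\langle\zeta,U\rangle+r\|\zeta\|,\ \langle\zeta,U\rangle+r^2,\ \|\zeta\|-4r\big\}.$$
This function is convex, Lipschitz and weak\* lower semicontinuous in $\zeta$. It is continuous in $\xi$, uniformly for bounded $\zeta$. Define
$$T(\xi)=\{\zeta:\Theta(\xi,\zeta)\le0\}\quad(\xi\in\Omega),\qquad T(\xi)=\{0\}\quad(\xi\in O\setminus\Omega).$$
Let $g_0=r^2/2$. By Proposition 3.3(c),
$$\Theta(\xi,\zeta)\le-r(\xi)^2\quad\text{for }\xi\in\Omega,\ \zeta\in\partial g_0(\xi).\tag{8}$$
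Also, $\partial g_0=\{0\}$ off $\Omega$. The map $T$ is bounded, has nonempty convex values, and has a norm$\times$weak\* closed graph. Its support function $h(\xi,d)$ is therefore upper semicontinuous.

We claim that $h(\xi,d)<0$ exactly when $d\in D(\xi)$. Only $\xi\in\Omega$ needs attention. If $\|w\|<r$, write $U+w=tU+(1-t)(U+w')$ with $t\in(0,1)$ and $\|w'\|\le r$. This gives $h(\xi,U+w)\le-tr^2$. If $d\notin D(\xi)$, separation gives $\zeta$ with $\|\zeta\|=r$ and $\langle\zeta,d\rangle\ge0$ that is nonpositive on $D(\xi)$. Such a $\zeta$ belongs to $T(\xi)$, so $h(\xi,d)\ge0$.

It remains to find $g$ with $g^\circ=h$ on $O$. Let $\mathcal X$ be the set of Lipschitz functions $u$ on $O$ with $\partial u\subseteq T$. It is convex and contains $g_0$. By the mean value theorem and upper semicontinuity of $h$, membership is equivalent to
$$u(\xi')-u(\xi)\le\sup_{\xi''\in[\xi,\xi']}h(\xi'',\xi'-\xi)\quad\text{for all }\xi,\xi'\in O.$$
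Hence $\mathcal X$ is complete in the uniform metric.

For an open ball $O'\subseteq\Omega$, a vector $d$ and an integer $n\ge1$, let $\mathcal G(O',d,n)$ be the set of $u\in\mathcal X$ such that
$$\frac{u(\xi+td)-u(\xi)}t>h(\xi,d)-\frac1n$$
for some $t\in(0,1/n)$ and some $\xi$ with $\xi,\xi+td\in O'$. This set is open. We show that it is dense.

Given $u\in\mathcal X$, put $u_1=(1-\alpha)u+\alpha g_0$ with $\alpha>0$ small. Fix $\xi_0\in O'$, and let $\sigma_\beta$ be the support function of $T_\beta=\{\zeta:\Theta(\xi_0,\zeta)\le-\beta\}$. By (8) and convexity, $\sigma_\beta(d)\to h(\xi_0,d)$ as $\beta\downarrow0$. Choose $\beta>0$ with
$$3\beta\le\alpha r(\xi_0)^2,\qquad\sigma_\beta(d)>h(\xi_0,d)-1/n.$$
On a small ball about $\xi_0$ we then have
$$\partial u_1(\xi)\subseteq T_{2\beta}\subseteq T_\beta\subseteq T(\xi).\tag{9}$$
In particular, $u_1(\xi)\le u_1(\xi_0)+\sigma_{2\beta}(\xi-\xi_0)$ there. Since $\Theta(\xi_0,\cdot)$ is Lipschitz, $\sigma_\beta\ge\sigma_{2\beta}+k\|\cdot\|$ for some $k>0$. On this ball, replace $u_1$ by
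$$u_2(\xi)=\min\{u_1(\xi),\ u_1(\xi_0)-\delta+\sigma_\beta(\xi-\xi_0)\}.$$
The change is confined to $\|\xi-\xi_0\|<\delta/k$. For small $\delta>0$, (9) shows that $u_2\in\mathcal X$, and $\|u_2-u_1\|_\infty=O(\delta)$. Near $\xi_0$ the second term attains the minimum, so $u_2\in\mathcal G(O',d,n)$. This proves density.

By Baire's theorem, some $g$ lies in all the sets $\mathcal G(O',d,n)$, where $O'$ ranges over a countable base of $\Omega$ and $d$ over a countable dense subset of $X$. The last inclusion in (9) shows that $h(\cdot,d)$ is lower semicontinuous on $\Omega$. Hence $g^\circ(\xi;d)\ge h(\xi,d)$ on $\Omega$, first for these $d$ and then, by continuity, for all $d$.

The reverse inequality holds because $g\in\mathcal X$. Off $\Omega$, both sides vanish. Finally, extend $g$ to a Lipschitz function on $X$. □

## 4. Nonexistence and Existence Results

**Theorem 4.1.** *Let $B$ be a weakly compact convex subset of a separable Banach space $Z$, and suppose that $B$ is not norm compact. There is a compact linear operator $L:Z\to\ell_2$, of arbitrarily small norm, with the following property.*

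*Let $K\subseteq Z\times\ell_2$ be any weakly compact convex set containing $B\times L(B)$. Then*
$$A(z,s)=B\times\{Lz\}$$
*is admissible on $K$. For every norm closed set $F\subseteq B$ there is a Lipschitz function $g$ on $Z\times\ell_2$ such that:*

(i) *$g^\circ$ is weakly pseudomonotone on an open convex set containing $K$;*

(ii) *every nonempty closed convex set $M\subseteq K$ contains a point $\xi$ with $g^\circ(\xi;\xi'-\xi)\ge0$ for all $\xi'\in M$;*

(iii) *the solution set of* (QVI) *is $\{(x,Lx):x\in F\}$.*

*Here we take $K\subseteq B\times\ell_2$, so that $A$ maps into $K$. In particular, for $F=\emptyset$ the problem* (QVI) *has no solution.*

*Proof.* Translating $B$ by $b$ amounts to translating the whole problem by $(b,Lb)$. We may therefore use the normalization and the operator of Section 3. The norm of $L$ is proportional to the arbitrary constant $a$. Since $L$ is weak-to-norm continuous on bounded sets, $A$ is admissible. Its fixed points are the points $(x,Lx)$ with $x\in B$.

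Apply Propositions 3.3 and 3.4 with an open ball $O\supseteq K$. If $\xi,\xi'\in O$ and $g^\circ(\xi';\xi'-\xi)<0$, then $\xi'-\xi\in D(\xi')$. Proposition 3.3(b) gives $\xi'-\xi\in D(\xi)$, that is, $g^\circ(\xi;\xi'-\xi)<0$. This proves (i). Assertion (ii) is Proposition 3.3(d).

Let $\xi=(x,Lx)$ with $x\in B$. If $x\in F$, then $D(\xi)=\emptyset$, so $\xi$ solves (QVI). If $x\notin F$, then $U(\xi)\in D(\xi)$, while (5) gives $\xi+U(\xi)=(y(x),Lx)\in A(\xi)$. Hence $\xi$ is not a solution. □

The same cones give an example with a continuous single-valued operator, provided that the image space is allowed to be infinite-dimensional. We record this after the following characterization.

**Corollary 4.2.** *For a nonempty weakly compact convex subset $B$ of a separable Banach space $Z$, the following are equivalent.*

(a) *$B$ is norm compact.*

(b) *The problem* (QVI) *with $K=B\times L(B)$ and $A(z,s)=B\times\{Lz\}$ is solvable for every compact linear $L:Z\to\ell_2$ and every Lipschitz $g$ with $g^\circ$ weakly pseudomonotone on $K$.*

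*Proof.* Theorem 4.1 shows that (b) implies (a). If (a) holds, then $K$ is compact, and Theorem 4.5(a) below applies. □

**Corollary 4.3.** *Let $K$ and $A$ be as in Theorem 4.1, and let $X=Z\times\ell_2$. Let $Y=\ell_\infty(\Gamma)$, where $\Gamma$ is the closed unit ball of $X^*$, and let $C$ be its positive cone. There is a norm continuous map $G:K\to\mathcal L(X,Y)$ such that*
$$G(\xi)(\xi'-\xi)\notin-\operatorname{int}C\quad\text{implies}\quad G(\xi')(\xi'-\xi)\notin-\operatorname{int}C$$
*on $K$, but no $\xi\in A(\xi)$ satisfies $G(\xi)(\xi'-\xi)\notin-\operatorname{int}C$ for all $\xi'\in A(\xi)$.*

*Proof.* Use the proof of Proposition 3.4 with $F=\emptyset$. By (8) and a partition of unity, there is a continuous $\zeta_0:\Omega\to X^*$ with $\Theta(\xi,\zeta_0(\xi))<0$. For $\zeta\in\Gamma$, let $G_\zeta(\xi)$ be the last point of $T(\xi)$ on the segment from $\zeta_0(\xi)$ to $4r(\xi)\zeta$. Put $G_\zeta=0$ off $\Omega$.

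Along this segment, $\Theta$ is convex and starts at a negative value. It depends continuously on $\xi$, uniformly in $\zeta$ and in the segment parameter. Hence the maps $G_\zeta$ are equicontinuous on $\Omega$. The bound $\|G_\zeta\|\le4r$ gives equicontinuity at the remaining points.

The points $G_\zeta(\xi)$ exhaust $T(\xi)$. Thus $G(\xi)d=(\langle G_\zeta(\xi),d\rangle)_{\zeta\in\Gamma}$ lies in $-\operatorname{int}C$ exactly when $g^\circ(\xi;d)<0$. Now apply Theorem 4.1. □

**Remark 4.4.**

(a) By Remark 2.2, Theorem 4.1 applies to every ordering cone considered in [1]. It gives a Lipschitz $C^*$-pseudomonotone map for which the three scalarized inequalities have no solution, and the vector quasi-optimization problem has no weakly efficient solution.

(b) Take $F=\emptyset$ and $K=B\times S$, where $S\supseteq L(B)$ is a closed ball about the origin of $\ell_2$. The set $K_0=B\times(S\setminus L(B))$ is segment-dense in $K$, because $L(Z)\ne\ell_2$. Moreover, $A^{-1}$ is empty at every point of $K_0$. So the hypotheses of [1, Theorem 4.4] hold with $D=K$ if compactness is read in the weak topology, and its conclusion fails. Adding weak Mosco continuity of $A$ would not repair it.

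We now give a condition under which solutions exist. Part (a) is classical [7, 18] and comes with the same proof.

**Theorem 4.5.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$, let $A:K\to2^K$ be admissible, and let $g$ be locally Lipschitz near $K$. Then* (QVI) *has a solution in each of the following cases.*

(a) *$K$ is norm compact.*

(b) *$g^\circ$ is weakly pseudomonotone on $K$, and $\partial g(z)$ is norm compact for all $z$ in a norm dense subset $K_0$ of $K$.*

*Proof.* Let $\sigma=\{s_1,\dots,s_m\}$ be a finite set of weak-to-norm continuous selections of $A$. The set $K_\sigma=\overline{\operatorname{co}}\bigcup_is_i(K)$ is compact, so $\partial g(K_\sigma)$ lies in a closed ball $B^*$ of $X^*$. Give $B^*$ the weak\* topology, and let $\Delta$ be the standard simplex in $\mathbb R^m$. The Kakutani–Fan–Glicksberg theorem applies on $K_\sigma\times B^*\times\Delta$ to the map
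$$(x,\zeta,t)\mapsto\Big\{\sum_it_is_i(x)\Big\}\times\partial g(x)\times\operatorname*{argmin}_{t'\in\Delta}\sum_it_i'\langle\zeta,s_i(x)\rangle .$$
A fixed point gives $x_\sigma\in A(x_\sigma)$ with
$$g^\circ(x_\sigma;s(x_\sigma)-x_\sigma)\ge0\quad\text{for all }s\in\sigma.\tag{10}$$
Order the sets $\sigma$ by inclusion. Along a subnet, $x_\sigma$ converges weakly to some $\bar x\in A(\bar x)$. In case (a) the convergence is in norm, and (10) together with Lemma 2.4 shows that $\bar x$ solves (QVI).

In case (b), suppose that $g^\circ(\bar x;d)<0$ for some $d\in A(\bar x)-\bar x$. Choose $c>0$ and an open ball $O$ about $\bar x$ on which $g$ is Lipschitz and $g^\circ(\cdot;d)\le-c$. After shortening $d$, we may assume that $y=\bar x+d\in O$. Take a continuous selection $s$ with $s(\bar x)=y$, and put $y_\sigma=s(x_\sigma)$. Then $y_\sigma\to y$ in norm.

For a sufficiently small fixed $\beta\in(0,1)$, the points
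$$w_\sigma=y_\sigma+\beta(x_\sigma-y_\sigma)$$
eventually lie in $O\cap K$. They converge weakly to $w=y-\beta d$. By (10) and weak pseudomonotonicity for the pair $x_\sigma,w_\sigma$, we eventually have $g^\circ(w_\sigma;y_\sigma-w_\sigma)\ge0$.

Choose $z\in K_0\cap O$ so close to $y-\beta d/2$ that
$$\sup_{u\in O}g^\circ(u;y-z)<0\qquad\text{and}\qquad g^\circ(z;z-w)<0.$$
By sublinearity, eventually
$$g^\circ(w_\sigma;z-w_\sigma)\ge g^\circ(w_\sigma;y_\sigma-w_\sigma)-g^\circ(w_\sigma;y_\sigma-z)>0.$$
A second use of weak pseudomonotonicity gives $g^\circ(z;z-w_\sigma)\ge0$. Since $\partial g(z)$ is norm compact, $g^\circ(z;\cdot)$ is weakly continuous on bounded sets. Hence $g^\circ(z;z-w)\ge0$, a contradiction. □

By Remark 2.2, Theorem 4.5(b) solves all three scalarized inequalities for a $C^*$-pseudomonotone map with kernel $y-x$. The dense compactness condition is needed for just one scalarization.

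## 5. Concluding Remarks

For the moving sets of Corollary 4.2, weak pseudomonotonicity of the Clarke derivative guarantees existence only when $B$ is norm compact, where no monotonicity is needed. In every other case, any closed subset of $B$ can occur as the solution set. For admissible constraints, norm compactness of the subdifferential at a dense set of points restores existence.

Our construction uses an operator $L$ of infinite rank, and it yields pseudomonotonicity only. Without the dense compactness condition, we have not decided existence in three cases:

- $L$ has finite rank.
- The function $t\mapsto g^\circ(x+td;d)$ is nondecreasing on every segment.
- All lower sections of $A$ are weakly open and its fixed point set is weakly closed.

## References

[1] M. Alshahrani, Nonsmooth quasi-variational-like inequalities with applications to nonsmooth vector quasi-optimization, Filomat 31 (2017) 649–662.

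[2] M. Alshahrani, Q. H. Ansari, S. Al-Homidan, Nonsmooth variational-like inequalities and nonsmooth vector optimization, Optim. Lett. 8 (2014) 739–751.

[3] D. Aussel, N. Hadjisavvas, On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004) 445–450.

[4] C. Bessaga, A. Pełczyński, On bases and unconditional convergence of series in Banach spaces, Studia Math. 17 (1958) 151–164.

[5] J. M. Borwein, W. B. Moors, X. Wang, Generalized subdifferentials: a Baire categorical approach, Trans. Amer. Math. Soc. 353 (2001) 3875–3893.

[6] J. M. Borwein, X. Wang, Lipschitz functions with maximal Clarke subdifferentials are generic, Proc. Amer. Math. Soc. 128 (2000) 3221–3229.

[7] D. Chan, J. S. Pang, The generalized quasi-variational inequality problem, Math. Oper. Res. 7 (1982) 211–222.

[8] F. H. Clarke, Optimization and Nonsmooth Analysis, SIAM, Philadelphia (1990).

[9] J. Cotrina, A. Svensson, Finite intersection property for bifunctions and existence for quasi-equilibrium problems, arXiv:2002.04769.

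[10] A. Daniilidis, N. Hadjisavvas, Existence theorems for vector variational inequalities, Bull. Austral. Math. Soc. 54 (1996) 473–481.

[11] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[12] C. Kanzow, D. Steck, Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods, arXiv:1810.00406.

[13] V. Klee, Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955) 30–45.

[14] I. V. Konnov, J. C. Yao, On the generalized vector variational inequality problem, J. Math. Anal. Appl. 206 (1997) 42–58.

[15] D. T. Luc, Existence results for densely pseudomonotone variational inequalities, J. Math. Anal. Appl. 254 (2001) 291–308.

[16] E. Michael, Continuous selections I, Ann. of Math. 63 (1956) 361–382.

[17] J. Rieger, T. Weth, On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces, arXiv:1501.00380.

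[18] N. X. Tan, Quasi-variational inequalities in topological linear locally convex Hausdorff spaces, Math. Nachr. 122 (1985) 231–245.

[19] G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, arXiv:1909.02934.
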